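# Worst-Case Coverage of State-Matched Conformal Prediction with Independent Scores and a Fixed Retained Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

State-matched sequence conformal prediction (SMSCP; Han and Lin, 2026) calibrates on the $k$ of the last $n$ scores whose states are closest to the target state in an estimated Mahalanobis metric. Its theory assumes a uniform concentration condition. We show that this condition cannot be dropped even when the scores are i.i.d. and independent of the past. We use the method's own time-index level–slope state, with any fixed history length $h\ge2$ and any fixed retained fraction $\rho<1$.

In an exponentially growing autoregression, the estimated metric matches on a forward filter of the innovations whose first term is the calibration error itself. We identify the limiting matched set. With Gaussian innovations, conditional coverage does not converge to the nominal level $1-\alpha$. With suitable bounded innovations, marginal coverage stays below $1-\alpha$ under arbitrarily slow exponential growth. Under fast growth it comes arbitrarily close to $\rho(1-\alpha)$, the smallest limit that any choice of $k$ scores can give. Euclidean matching is asymptotically valid on the same growing paths.

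Conversely, for responses with bounded conditional densities, we prove a finite-sample bound that needs neither mixing nor stationarity. For independent scores and a pool containing the whole past, it bounds the limiting coverage error by $O(\sqrt{g/\rho})$, where $g$ is the exponential growth rate of the responses and scores. For fixed $\rho$ and $\alpha$, the examples attain the order $\sqrt g$ as $g\downarrow0$.

## 1 Introduction

Conformal prediction turns a set of exchangeable scores into an interval with known coverage (Vovk et al., 2005). For time series, split conformal prediction remains approximately valid under mixing (Oliveira et al., 2024), small switch coefficients (Barber and Pananjady, 2026), or summable functional dependence (Zhai et al., 2026). These results use every calibration score. In that case only the dependence among the scores matters, and i.i.d. scores give the usual guarantee however the series itself behaves.

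Selecting among the scores raises a further issue, since naive localization loses finite-sample validity even for exchangeable data (Guan, 2023). Han and Lin (2026) select scores by matching local-linear states. They bound the cutoff error by a matching term, an order-statistic term, and a sampling term that is assumed to vanish uniformly over ellipsoids. A natural way to improve their theorem would be to remove this assumption. Each state is computed before its own score is observed, so a martingale argument seems likely to suffice, at least when the scores are independent of the past.

Two lines of work bear on this question. Bhattacharjee, So and Dasgupta (2025) show that an adaptive adversary can make nearest-neighbor classification inconsistent. They also show that consistency is restored, for suitable numbers of neighbors, when the instance process is uniformly absolutely continuous. In econometrics, Nielsen (2008) and Phillips and Magdalinos (2013) show that least squares is inconsistent in vector autoregressions with a repeated explosive root. There, a random linear combination of the regressors is a filter of future innovations. We borrow that idea.

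We show that the same kind of filter arises from the level–slope state of a scalar series, and that the Mahalanobis metric makes it the matching variable. Our examples are time-homogeneous autoregressions with bounded transition densities, forecast by their exact conditional mean. Unlike the adversarial failure above, this one is caused by estimating the metric: it disappears under every fixed Mahalanobis metric.

The paper makes three contributions, all for the time-index state with fixed hyperparameters.

1. We identify the limiting matched set and cutoff in these autoregressions (Theorem 1).
2. We show that the worst limiting marginal coverage with independent scores is exactly $\rho(1-\alpha)$ (Theorem 3). At nominal level $0.90$ and $\rho=0.05$, the smallest fraction in Han and Lin's grid, this is $0.045$.
3. We replace the concentration assumption by a bound on conditional densities, at a cost logarithmic in the range of the data (Theorem 2). The resulting square-root dependence on the growth rate cannot be improved (Theorem 3(d)).

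## 2 Method and Model

### 2.1 Problem setup

Let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$, and let the forecast $\hat\mu_t$ be $\mathcal F_{t-1}$-measurable. The scores and their conditional distribution functions are
$$
R_t=|Y_t-\hat\mu_t|,\qquad F_t^R(r)=\Pr(R_t\le r\mid\mathcal F_{t-1}),\qquad t\ge1 .
$$
We say that the process has *independent scores* if every $F_t^R$ equals one nonrandom continuous $F$. Throughout, $\alpha\in(0,1)$ is fixed.

### 2.2 State construction and matching

Fix $h\ge2$. The state $Z_t\in\mathbb R^2$ consists of the intercept and slope of the least-squares line through the points $(-j,Y_{t-j})$, $1\le j\le h$, with the offsets standardized. Han and Lin use this state for their periodic designs and solar data. By the normal equations, $Z_t$ is a fixed invertible linear function of
$$
A_t=\sum_{j=1}^hY_{t-j},\qquad B_t=\sum_{j=1}^h(j-1)Y_{t-j}.
$$

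For $t>n$, the pool is $\mathcal I_t=\{t-n,\dots,t-1\}$. Let $\widehat\Sigma_t$ be the sample covariance of its states plus a fixed ridge $\lambda I$, $\lambda>0$, and put
$$
d_{s,t}^2=(Z_s-Z_t)^\top\widehat\Sigma_t^{-1}(Z_s-Z_t).
$$
The matched set $\mathcal N_t$ contains the $k$ indices with smallest $d_{s,t}$, under any deterministic tie rule. The cutoff $\hat q_t$ is the $m$th smallest matched score, where $m=\lceil(k+1)(1-\alpha)\rceil\le k$. The interval $\hat\mu_t\pm\hat q_t$ has conditional coverage
$$
P_t=F_t^R(\hat q_t)
$$
and marginal coverage $\mathbb EP_t$.

In the *proportional regime*, $n\to\infty$, $k=\lfloor\rho n\rfloor$ with $\rho\in(0,1)$ fixed, and $t=t_n>n$ is any deterministic sequence. The cutoff is at least the $m$th smallest score in the whole pool. With independent scores, every selection rule therefore satisfies
$$
\mathbb EP_t\ge\frac m{n+1}\longrightarrow\rho(1-\alpha).\tag{1}
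$$
Equality holds for a rule that looks at the scores and keeps the $k$ smallest.

### 2.3 A relative-trend autoregression

Put $\theta_t=A_t/B_t$, with $\theta_t=0$ if $B_t=0$. Consider
$$
Y_t=\hat\mu_t+\varepsilon_t,\qquad \hat\mu_t=\sum_{j=1}^{h-1}(j\theta_t-1)Y_{t-j},\qquad t\ge1.\tag{2}
$$
Equivalently,
$$
A_{t+1}=\theta_tB_{t+1}+\varepsilon_t.\tag{3}
$$
The forecast is thus the value that would leave the ratio of slope to level unchanged. For $h=2$ the model is
$$
Y_t=Y_{t-1}^2/Y_{t-2}+\varepsilon_t .
$$
This is the multiplicative-trend exponential smoothing model with additive errors and both smoothing parameters equal to one (Hyndman et al., 2008).

**Assumption 1 (Relative-trend model).** The series follows (2). The innovations $(\varepsilon_t)_{t\in\mathbb Z}$ are i.i.d. with mean zero, finite variance and a bounded density, and they generate the filtration. The starting values are deterministic and satisfy $|Y_{-j}-\Lambda b_0^{-j}|\le K_0$ for $0\le j<h$. Here $b_0>1$ and $K_0\ge0$ are fixed, and $\Lambda$ is the starting level.

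The scores $R_t=|\varepsilon_t|$ are independent. In Han and Lin's notation, the state–quantile function $q$ is constant and the state-information discrepancy $\Delta_t$ is zero. Their Hölder condition holds at all distances with $L_q=0$. We do not claim that their matched radius $r_t^\star$ shrinks, but their matching term $L_q(r_t^\star)^\gamma$ is zero regardless.

## 3 Theoretical Properties of SMSCP

For $b>1$, define the forward and backward filters
$$
U_s(b)=\sum_{j\ge0}b^{-j}\varepsilon_{s+j},\qquad T_t(b)=-b\sum_{j\ge0}b^{-j}\varepsilon_{t-1-j}.
$$
Let $J_b(z)$ be the shortest closed interval centered at $z$ that contains $U_0(b)$ with probability $\rho$, and put
$$
H_b(r\mid z)=\Pr\{|\varepsilon_0|\le r\mid U_0(b)\in J_b(z)\}.
$$
Both $J_b(z)$ and $H_b(r\mid z)$ are deterministic functions, which we evaluate below at random arguments.

**Theorem 1 (Limiting matched set).** *Suppose Assumption 1 holds and $0<\delta<\min(1,b_0-1)$. For every sufficiently large $\Lambda$, there are an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-\delta$ and a random $b\in[b_0-\delta,b_0+\delta]$ such that $Y_{s+1}/Y_s\to b$ on $\mathcal E$. If the innovations are bounded, then $\Pr(\mathcal E)=1$. In the proportional regime, conditionally on $\mathcal E$:*

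*(i) $\mathcal N_t$ differs in $o_p(n)$ indices from $\{s\in\mathcal I_t:U_s(b)\in J_b(T_t(b))\}$;*

*(ii) $H_b(\hat q_t\mid T_t(b))\to_p1-\alpha$;*

*(iii) $(b,T_t(b))$ converges in distribution to $(b,-bU'(b))$, where $U'(\cdot)$ is a copy of $U_0(\cdot)$ independent of $b$.*

The process does not change with $n$. Its states grow along a line whose direction is random, and the innovation $\varepsilon_s$ turns that direction by an angle of order $\varepsilon_s/\|Z_s\|$. The displacement of $Z_s$ from the final line is therefore determined by the turns made from time $s$ onward, and it is asymptotically proportional to $U_s(b)$.

The sample covariance is dominated by the newest states, so it locates the final line accurately enough to measure this displacement. Although $Z_s$ is independent of $\varepsilon_s$, the distance $d_{s,t}$ is not.

**Proposition 1 (Well-conditioned metrics).** *In Theorem 1, replace $\widehat\Sigma_t^{-1}$ by any positive definite matrix, possibly data-dependent, whose condition number is at most a deterministic $e^{o(n)}$. On $\mathcal E$, the matched set is $\{t-k,\dots,t-1\}$ for all large $n$, and $P_t\to_p1-\alpha$.*

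This covers Euclidean matching and a ridge proportional to the trace of the sample covariance.

We next leave model (2) and ask how large the effect can be in general.

**Assumption 2 (Bounded conditional density).** For every $s\ge1$, the law of $Y_s$ given $\mathcal F_{s-1}$ has a density bounded by $L$.

This assumption places no restriction on the conditional mean, and it allows unit roots, trends, long memory and regime changes. Measure the range of the data by
$$
M_t=2+\max_{t-n-h\le s<t}|Y_s|+\max_{s\in\mathcal I_t}R_s .
$$

**Theorem 2 (Cutoff control without mixing).** *Under Assumption 2 there are an absolute constant $C$ and a constant $c=c(h,\lambda,L)\ge1$ with the following property. For every $t>n\ge k\ge m$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\Bigl|\frac1k\sum_{s\in\mathcal N_t}F_s^R(\hat q_t)-(1-\alpha)\Bigr|\le\eta_t:=C\sqrt{\frac{\log(cnM_t/\delta)}k}.\tag{4}
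$$

For data of polynomial range, $k/\log n\to\infty$ makes the bound vanish. Han and Lin's sufficient condition requires stationarity, $\beta$-mixing, and a global empirical deviation of order $o_p(k/n)$. The last requirement forces $k/\sqrt n\to\infty$ even for i.i.d. data.

To compare the conclusions, let $q_s^\star$ be the $(1-\alpha)$-quantile of $F_s^R$ and put $\Delta_s=|q_s^\star-q(Z_s)|$. Their radius $r_t^\star$ bounds $\|Z_s-Z_t\|$ over $s\in\mathcal N_t$.

**Corollary 1 (Cutoff and coverage bounds).** *Suppose Assumption 2 holds.*

*(i) Suppose $|q(z)-q(z')|\le L_q\|z-z'\|^\gamma$ whenever $\|z-z'\|\le r_0$. Suppose also that, for some $c_q,u_0>0$, all $s$ and all $0\le u\le u_0$,*
$$
F_s^R(q_s^\star+u)\ge1-\alpha+c_qu,\qquad F_s^R(q_s^\star-u)\le1-\alpha-c_qu .
$$
*On the event (4), if $r_t^\star\le r_0$ and $\eta_t<c_qu_0$, then*
$$
|\hat q_t-q(Z_t)|\le L_q(r_t^\star)^\gamma+\max_{s\in\mathcal N_t}\Delta_s+\eta_t/c_q .
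$$

*(ii) Suppose the scores are independent, $t=n+1$ and $k=\lfloor\rho n\rfloor$. With $g=\limsup_s s^{-1}\log(1+|Y_s|+R_s)$, almost surely*
$$
\limsup_{n\to\infty}|P_{n+1}-(1-\alpha)|\le C\sqrt{g/\rho}.
$$

In the setting of (ii), exponential growth is necessary for any persistent coverage error. The next section shows that arbitrarily slow exponential growth can produce one.

## 4 Examples

### 4.1 Gaussian innovations

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Corollary 2 (Random limiting coverage).** *In Theorem 1, let $\varepsilon_t\sim N(0,1)$ and put*
$$
\Psi_b(z)=2\Phi\{H_b^{-1}(1-\alpha\mid z)\}-1 .
$$
*Conditionally on $\mathcal E$, the coverage $P_t$ converges in distribution to $\Psi_b(-bU'(b))$. This limit is strictly below $1-\alpha$ with positive probability.*

The limit simplifies as $\rho\downarrow0$. By Gaussian conditioning, the matched errors then have law $N(\mu,b^{-2})$, with a random center $\mu\sim N(0,b^2-1)$. For $b=2$ and nominal level $0.90$, the limiting coverage ranges down to $2\Phi(1.645/2)-1\approx0.59$.

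### 4.2 Innovations with rare crashes

Let the $V_t$ be uniform on $(0,1)$ and the $\chi_t$ be Bernoulli$(p)$, all independent. Set
$$
\varepsilon_t=1+V_t-\frac3{2p}\chi_t.\tag{5}
$$
These innovations are bounded, have mean zero, and have density at most one. For small $p$, the score density equals $1-p$ near its $(1-\alpha)$-quantile. Han and Lin's local quantile regularity therefore holds here, as it does in the Gaussian example.

Put $S_b=\sum_{j\ge0}b^{-j}V_j$, and let $s_\rho$ be its $\rho$-quantile. Define $\psi(b)$ as the $(1-\alpha)$-quantile of $V_0$ given $S_b\le s_\rho$.

**Theorem 3 (Worst-case coverage).** *Fix $h\ge2$, $\lambda>0$, $\rho\in(0,1)$, $b_0>1$ and $\delta>0$. Suppose Assumption 1 holds with innovations (5). For every sufficiently small $p$, and then every sufficiently large $\Lambda$,*
$$
\limsup_{n\to\infty}\Pr\{|P_t-\psi(b_0)|>\delta\}\le\delta\tag{6}
$$
*in the proportional regime. Moreover:*

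*(a) $\psi(b)<1-\alpha$ for every $b>1$;*

*(b) $\psi(b)=\rho(1-\alpha)$ whenever $b\ge1+1/(\alpha\rho)$;*

*(c) for every fixed $b>1$, $\psi(b)\to0$ as $\rho\downarrow0$;*

*(d) as $b\downarrow1$,*
$$
1-\alpha-\psi(b)\sim\alpha(1-\alpha)\,\frac{\phi(\Phi^{-1}(\rho))}{\rho}\,\sqrt{6\log b}.
$$

*In particular, the infimum of $\limsup_n\mathbb EP_t$ over processes with independent scores equals $\rho(1-\alpha)$.*

The rare crashes balance the mean while leaving almost all innovations positive. The target coordinate $T_t(b)$ is then usually negative, whereas almost all the $U_s(b)$ are positive. The method consequently keeps the lower tail of $U_s(b)$. For large $b$, that tail consists almost entirely of the smallest scores.

These examples satisfy Assumption 2 with $L=1$, and their growth rate $g=\log b$ can be made arbitrarily close to $\log b_0$. Part (d) therefore shows that the order $\sqrt g$ in Corollary 1(ii) is optimal, even for marginal coverage. We do not claim that the dependence on $\rho$ in that corollary is optimal.

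### 4.3 A stationary version

The conclusion (6) also holds for bounded stationary series, if the series may depend on $n$. Use innovations (5) and cycles of length $h+n^2$. In each cycle, the first $h$ forecasts are $\Lambda b_0^{-(h-1)},\dots,\Lambda$, and the rest follow (2). Each response is its forecast plus its innovation. Give the cycles an independent uniform phase, known to the forecaster.

This series is stationary and has independent scores. It is bounded by the proof of Lemma 2. With probability $1-O(1/n)$, the target lies more than $n$ steps into the recursion (2). Conditionally on the cycle's starting values, Theorem 3 applies with $K_0$ a bound on $|\varepsilon_t|$. It applies uniformly in $t>n$, because the sequence $t_n$ was arbitrary. The reverse Fatou lemma then gives (6).

## 5 Conclusion

Computing each state before its score is observed does not make state matching valid, because the metric is estimated from later states. With the level–slope state and a fixed retained fraction, SMSCP can cover almost as poorly as a rule that deliberately keeps the smallest scores. Under bounded conditional densities, the effect is controlled by the logarithm of the data range, with no mixing assumption.

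Our results concern fixed $(h,\rho)$, and we have not analyzed validation tuning. Han and Lin's grid includes $\rho=1$, which is valid in all our examples. Tuning may therefore avoid the failure when the validation block already exhibits it.

## Appendix A: Proofs for Section 3

### A.1 Growth of the autoregression

Let $\Gamma(\theta)$ be the companion matrix of the recursion $y_t=\sum_{j=1}^{h-1}(j\theta-1)y_{t-j}$. Define
$$
\vartheta(b)=\sum_{j=0}^{h-1}b^{-j}\Big/\sum_{j=0}^{h-1}jb^{-j}.
$$
Its reciprocal is the mean of a truncated geometric law with ratio $1/b$. Hence $\vartheta$ is continuous and strictly increasing.

**Lemma 1 (Dominant root).** *For $b>1$, the number $b$ is a simple eigenvalue of $\Gamma(\vartheta(b))$, and every other eigenvalue has smaller modulus.*

*Proof.* Put $r=1/b$. Let $\Pr(X=j)\propto r^j$ on $\{0,\dots,h-1\}$, and let $\nu=\mathbb EX=1/\vartheta(b)$. The nonzero eigenvalues are the reciprocals of the zeros of
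$$
f(u)=\sum_{j=0}^{h-1}(j-\nu)u^j .
$$
We have $f(r)=0$ and $f(u)>0$ for $r<u<1$. Summing the series gives $(1-u)^2f(u)=f_1(u)-u^hf_2(u)$, where
$$
f_1(u)=(1+\nu)u-\nu,\qquad f_2(u)=h-\nu-(h-1-\nu)u .
$$
On the unit disc $|f_2|\ge1$. The ratio $f_1/f_2$ equals $r^h$ at $u=r$ and exceeds $u^h$ on $(r,1)$.

Shifting the summation index gives $\mathbb E[X(h-X)]=r\,\mathbb E[(X+1)(h-1-X)]$. Therefore
$$
\nu(h-\nu)=r(1+\nu)(h-1-\nu)+(1-r)\operatorname{Var}X>r^2(1+\nu)(h-1-\nu).
$$
After cross-multiplication, this inequality says that $|f_1(-r)/f_2(-r)|>f_1(r)/f_2(r)=r^h$.

On a circle $|u|=r'<1$, the function $|f_1/f_2|^2$ is a ratio of affine functions of $\operatorname{Re}u$. Its minimum is therefore attained at $u=r'$ or $u=-r'$. For $r'$ slightly larger than $r$, it follows that $|f_1(u)|>|u^hf_2(u)|$ on the whole circle. The only zero of $f_1$ lies in $(0,r)$. By Rouché's theorem, $f$ has exactly one zero in $|u|<r'$, counted with multiplicity, and this zero is $r$. ∎

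**Lemma 2 (Coordinates of the state).** *Fix $K$ and $0<\delta<b_0-1$. For all sufficiently large $\Lambda$ there is $\tau\in(0,1)$ with the following property. On every path with $|\varepsilon_t|\le Kt$ for all $t\ge1$, there are $b\in[b_0-\delta,b_0+\delta]$, $W>0$ and a basis $(v,u)$ of $\mathbb R^2$ such that $Y_{s+1}/Y_s\to b$ and*
$$
Z_s=x_sv+y_su,\qquad x_s=Wb^s\{1+O(\tau^s)\},\qquad y_s=U_s(b)+O(\tau^s).\tag{7}
$$
*The implied constants may depend on the path.*

*Proof.* Let $X_t=(Y_{t-1},\dots,Y_{t-h+1})^\top$ and $\ell=(1,\dots,h-1)^\top$. Then $B_{t+1}=\ell^\top X_t$. Whenever this is nonzero, (2) and (3) give
$$
X_{t+1}=\Gamma(\theta_t)X_t+\varepsilon_te_1,\qquad \theta_{t+1}=\theta_t+\varepsilon_t/B_{t+1}.\tag{8}
$$

Write $\Gamma_0=\Gamma(\vartheta(b_0))$ and $w_b=(1,b^{-1},\dots,b^{2-h})^\top$. Decompose $X_t=\xi_tw_{b_0}+\zeta_t$, with $\zeta_t$ in the complementary $\Gamma_0$-invariant subspace. By Lemma 1 we can choose $1<b_1<b_2<b_0$ so that $b_1$ exceeds the moduli of the other eigenvalues. Choose a norm on that subspace in which $\Gamma_0$ has operator norm at most $b_1$. Since $\ell^\top w_{b_0}\ge1$, there is $\kappa>0$ such that $\ell^\top X\ge\xi/2$ on the cone $\{\xi>0,\ \|\zeta\|\le\kappa\xi\}$.

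Suppose that $X_t$ is in the cone, $|\theta_t-\vartheta(b_0)|\le\eta$ and $|\varepsilon_t|\le\eta\xi_t$. Then
$$
\xi_{t+1}\ge\{b_0-O(\eta)\}\xi_t,\qquad \|\zeta_{t+1}\|\le\{b_1\kappa+O(\eta)\}\xi_t .
$$
For a small fixed $\eta$, the vector $X_{t+1}$ is therefore in the cone and $\xi_{t+1}\ge b_2\xi_t$.

Initially $X_1=\Lambda w_{b_0}+O(1)$ and $\theta_1=\vartheta(b_0)+O(1/\Lambda)$. If the three conditions hold before time $t$, then $\xi_s\ge\Lambda b_2^{s-1}/2$ for $s\le t$. Both $|\varepsilon_t|/\xi_t$ and $|\theta_t-\theta_1|\le2\sum_{s<t}|\varepsilon_s|/\xi_s$ are then $O(1/\Lambda)$, uniformly in $t$ and the path. For large $\Lambda$, the conditions hold at all times by induction.

It follows that $\theta_t\to\theta_\infty=\vartheta(b)$, where $b\to b_0$ uniformly as $\Lambda\to\infty$. Also $|\theta_t-\theta_\infty|=O(t/\xi_t)$, so
$$
X_{t+1}=\Gamma(\theta_\infty)X_t+O(t).
$$
For large $\Lambda$, we have $b>b_2$, and the other eigenvalues of $\Gamma(\theta_\infty)$ have modulus below $b_1$. Solving this recursion on the dominant eigenline and on its invariant complement gives $X_t=W'b^tw_b+O(b_1^t)$. The bound $\ell^\top X_t\ge\Lambda b_2^{t-1}/4$ forces $W'>0$. In particular, $Y_{s+1}/Y_s\to b$.

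Take $x_s=B_s$ and $y_s=b(\theta_\infty B_s-A_s)$, an invertible linear change of coordinates. The expansion of $x_s$ follows, with relative error $O((b_1/b_2)^s)$. By (8),
$$
y_s=bB_s(\theta_\infty-\theta_s)=\sum_{j\ge0}\frac{bB_s}{B_{s+j+1}}\,\varepsilon_{s+j}=U_s(b)+O\{s(b_1/b_2)^s\}.
$$
Any $\tau\in(b_1/b_2,1)$ gives (7). ∎

### A.2 Limiting matched set: proof of Theorem 1

Let $\mathcal E=\{|\varepsilon_t|\le Kt\text{ for all }t\ge1\}$. By Chebyshev's inequality, $\Pr(\mathcal E)\ge1-\delta$ for large $K$. For bounded innovations, $K$ can be chosen so that $\Pr(\mathcal E)=1$. Apply Lemma 2 on $\mathcal E$, and set $b=b_0$ elsewhere.

*Step 1: a law of large numbers uniform in the growth factor.* Put
$$
\bar U_s=\sum_{j\ge0}(1+j)(b_0-\delta)^{-j}|\varepsilon_{s+j}| .
$$
This sequence is stationary and square integrable. It bounds both $|U_s(b')|$ and $|\partial U_s(b')/\partial b'|$ for $|b'-b_0|\le\delta$. We claim that
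$$
\sup_{b',J,r}\Bigl|\frac1n\sum_{s\in\mathcal I_t}\mathbf 1\{U_s(b')\in J,\ |\varepsilon_s|\le r\}-\Pr\{U_0(b')\in J,\ |\varepsilon_0|\le r\}\Bigr|\to_p0,\tag{9}
$$
where $J$ ranges over intervals, and that $\sup_{b'}|n^{-1}\sum_{s\in\mathcal I_t}U_s(b')|\to_p0$.

For fixed $b'$, both claims follow from the ergodic theorem and the continuity of the joint distribution function. Stationarity makes the position of the window irrelevant. Moving $b'$ by at most $\eta^2$ moves $U_s(b')$ by at most $\eta^2\bar U_s$, which exceeds $\eta$ only if $\bar U_s>1/\eta$. The density of $U_0(b')$ is bounded by the supremum of the density of $\varepsilon_0$. A finite grid of mesh $\eta^2$, followed by $\eta\downarrow0$, gives uniformity.

We may now substitute the random $b$. Write $U_s=U_s(b)$ and $T_t=T_t(b)$, and work on $\mathcal E$.

*Step 2: the estimated metric.* In the coordinates (7), $\widehat\Sigma_t$ becomes the sample covariance of $(x_s,y_s)$ plus a positive definite matrix that does not depend on $n$. Call the entries of the sum $S_{xx},S_{xy},S_{yy}$. Put $\beta=S_{xy}/S_{xx}$ and $\sigma^2=S_{yy}-\beta S_{xy}$. Then
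$$
d_{s,t}^2=\frac{(x_s-x_t)^2}{S_{xx}}+\frac{\{(y_s-\beta x_s)-(y_t-\beta x_t)\}^2}{\sigma^2},\tag{10}
$$
and $0<\sigma^2\le S_{yy}=O_p(1)$.

By (7), $x_{t-j}/x_t=b^{-j}\{1+O(\tau^{t-j})\}$ for $1\le j\le n$, and $n/x_t\to0$. By Step 1, the pool mean $\bar y$ is $o_p(1)$. Consequently
$$
\frac{nS_{xx}}{x_t^2}\to\frac1{b^2-1}
$$
and
$$
\frac{nS_{xy}}{x_t}=\sum_{j=1}^n\frac{x_{t-j}}{x_t}(y_{t-j}-\bar y)+o_p(1)=\sum_{j\ge1}b^{-j}U_{t-j}+o_p(1).
$$
The envelope $\bar U_s$ controls the remainders in the last step. Thus $\beta x_t=O_p(1)$ and
$$
y_t-\beta x_t=U_t-(b^2-1)\sum_{j\ge1}b^{-j}U_{t-j}+o_p(1)=T_t+o_p(1).\tag{11}
$$
For the last equality, the coefficient of $\varepsilon_{t+i}$ is zero for $i\ge0$, and the coefficient of $\varepsilon_{t-i}$ is $-b^{2-i}$ for $i\ge1$.

*Step 3: the ranking of distances.* By (10), ranking by $d_{s,t}$ is the same as ranking by
$$
D_s=\{(y_s-\beta x_s)-(y_t-\beta x_t)\}^2+\sigma^2x_s(x_s-2x_t)/S_{xx}.
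$$
Call $s\in\mathcal I_t$ *interior* if it is at least $\sqrt n$ from both ends of the window. Uniformly over interior $s$, we have $x_s/x_t=O(b^{-\sqrt n})$ and $y_s-U_s=O(\tau^{\sqrt n})$. Hence $\beta x_s=o_p(1)$, and the second term of $D_s$ is $O_p(nb^{-\sqrt n})$. With (11), this gives
$$
\max_{s\text{ interior}}\Bigl|\sqrt{\max(D_s,0)}-|U_s-T_t|\Bigr|=o_p(1).
$$

Let $\hat w$ be the $k$th smallest value of $\sqrt{\max(D_s,0)}$ over the pool, and let $\mathcal N'=\{s\in\mathcal I_t:|U_s-T_t|\le\hat w\}$. An interior index in $\mathcal N_t\triangle\mathcal N'$ has $|U_s-T_t|$ within $o_p(1)$ of $\hat w$. By (9) and the density bound, there are $o_p(n)$ such indices. Only $O(\sqrt n)$ indices are not interior. Thus $|\mathcal N_t\triangle\mathcal N'|=o_p(n)$ and $|\mathcal N'|=\rho n+o_p(n)$.

By (9), the set in (i) also has size $\rho n+o_p(n)$. It and $\mathcal N'$ are defined by concentric intervals, so one contains the other. This proves (i).

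*Step 4: the cutoff and the target.* By (i) and (9), the empirical distribution function of the matched scores is uniformly within $o_p(1)$ of $H_b(\cdot\mid T_t)$. The scores are almost surely distinct, so its value at $\hat q_t$ is $m/k\to1-\alpha$. This proves (ii).

The pair $(b,\mathbf 1_{\mathcal E})$ can be approximated in probability by a function of finitely many innovations $\varepsilon_1,\dots,\varepsilon_i$. Uniformly in $b'$ and $t$, the filter $T_t(b')$ can be approximated in probability by its first $j$ terms. The two sets of innovations are independent once $t>i+j$. Since $T_t(\cdot)$ has the same law as $-(\cdot)\,U_0(\cdot)$, (iii) follows. ∎

### A.3 Well-conditioned metrics: proof of Proposition 1

Let $\|\cdot\|_\Omega$ be the norm given by the new matrix. On $\mathcal E$, we have $|y_s|=O(t)$ for $s\le t$ and $\|u\|_\Omega/\|v\|_\Omega\le e^{o(n)}$. By (7) and the triangle inequality,
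$$
\|Z_t-Z_s\|_\Omega/\|v\|_\Omega=x_t-x_s+O(te^{o(n)}).
$$
For $s<t-k\le s'<t$ and large $n$, the gap $x_{s'}-x_s$ is at least a positive constant times $b^{t-k}\ge b^{(1-\rho)t}$. This dominates the error, so the $k$ most recent indices are matched. Their scores are i.i.d. with continuous distribution function $F$, and hence $F(\hat q_t)\to_p1-\alpha$. ∎

### A.4 Cutoff control: proofs of Theorem 2 and Corollary 1

We discretize the matching regions and use the density bound to control the points near their boundaries. This strategy comes from smoothed online learning (Haghtalab et al., 2021). Here the state need only be smooth in one direction, because the boundary of an ellipse is curved.

*Step 1: discretization.* Write $Z_s=aY_{s-1}+Z_s'$, where $a\ne0$ is fixed and $Z_s'$ is $\mathcal F_{s-2}$-measurable. Fix $M\in\{2,4,8,\dots\}$ and put $D=c'nM$. Choose $c'=c'(h,\lambda,L)\ge10$ so that $D\ge\max(L,1/\|a\|)$ and, on $\{M_t\le M\}$,
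$$
\max_{t-n\le s\le t}\|Z_s\|\le D,\qquad \operatorname{cond}(\widehat\Sigma_t)\le D^2 .
$$

Let $\mathcal Q$ be the set of quadratic polynomials on $\mathbb R^2$ whose six coefficients lie in $D^{-12}\mathbb Z\cap[-D^6,D^6]$ and whose quadratic part has smallest eigenvalue at least $1/2$. Let $\mathcal X=D^{-3}\mathbb Z\cap[0,M+1]$. Both sets are deterministic, and their sizes are bounded by absolute powers of $D$.

On $\{M_t\le M\}$, the matrix $\Omega=\lambda_{\max}(\widehat\Sigma_t)\widehat\Sigma_t^{-1}$ has eigenvalues in $[1,D^2]$. Define
$$
Q^\star(z)=(z-Z_t)^\top\Omega(z-Z_t)-\max_{s\in\mathcal N_t}(Z_s-Z_t)^\top\Omega(Z_s-Z_t).
$$
Then $Q^\star(Z_s)\le0$ on $\mathcal N_t$ and $Q^\star(Z_s)\ge0$ on the rest of the pool. The coefficients of $Q^\star$ are at most $D^5$ in absolute value. Rounding them gives $\widehat Q\in\mathcal Q$ with $|\widehat Q-Q^\star|\le D^{-9}$ on $\{\|z\|\le D\}$. Therefore
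$$
\mathcal N_t\,\triangle\,\{s\in\mathcal I_t:\widehat Q(Z_s)\le0\}\subseteq\{s\in\mathcal I_t:|\widehat Q(Z_s)|\le D^{-9}\}.\tag{12}
$$

*Step 2: boundary counts.* Fix $Q\in\mathcal Q$. Given $\mathcal F_{s-2}$, the value $Q(Z_s)$ is a quadratic in $Y_{s-1}$ with leading coefficient at least $1/(2D^2)$. If its modulus is at most $D^{-9}$, then $Y_{s-1}$ is within $\sqrt2D^{-7/2}$ of the real part of one of its two roots. For $s\ge2$, it follows that
$$
\Pr\{|Q(Z_s)|\le D^{-9}\mid\mathcal F_{s-2}\}\le4\sqrt2\,LD^{-7/2}\le1/n .
$$
Let $N^\partial(Q)$ count the indices $s\in\mathcal I_t$ for which this event occurs. The event is $\mathcal F_{s-1}$-measurable. Successive conditioning, with a factor $e$ for the first index, gives
$$
\mathbb Ee^{N^\partial(Q)}\le e\{1+(e-1)/n\}^n<e^3 .
$$
Hence $\Pr\{N^\partial(Q)>l+3\}\le e^{-l}$ for every $l>0$.

*Step 3: martingale sums.* For fixed $Q\in\mathcal Q$ and $x\in\mathcal X$, put
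$$
N(Q)=\sum_{s\in\mathcal I_t}\mathbf 1\{Q(Z_s)\le0\},\qquad
\Xi(Q,x)=\sum_{s\in\mathcal I_t}\mathbf 1\{Q(Z_s)\le0\}\bigl[\mathbf 1\{R_s\le x\}-F_s^R(x)\bigr].
$$
The selection indicators are predictable. Hoeffding's lemma, applied conditionally, gives $\mathbb E\exp(\omega\Xi-\omega^2N/8)\le1$ for every real $\omega$. With $k'=k+l+3$, optimizing over $\omega$ yields
$$
\Pr\bigl\{|\Xi(Q,x)|>\sqrt{k'l/2},\ N(Q)\le k'\bigr\}\le2e^{-l}.
$$

*Step 4: conclusion.* Take $l=C'\log(D/\delta)\ge1$. For a large absolute $C'$, the exceptional events in Steps 2 and 3 have total probability at most $\delta/M$ over $\mathcal Q\times\mathcal X$. Summing over $M$ gives at most $\delta$.

Outside these events, use the smallest dyadic $M\ge M_t$. By (12), $N(\widehat Q)\le k'$, and for every $x\in\mathcal X$,
$$
\Bigl|\sum_{s\in\mathcal N_t}\bigl[\mathbf 1\{R_s\le x\}-F_s^R(x)\bigr]\Bigr|\le\sqrt{k'l/2}+l+3 .
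$$

Almost surely $\hat q_t>0$, so there are adjacent grid points $x^-<\hat q_t\le x^+$. Fewer than $m$ matched scores are at most $x^-$, and at least $m$ are at most $x^+$. Each $F_s^R$ is $2L$-Lipschitz and therefore changes by at most $1/k$ between these points. Since $|m-(1-\alpha)k|\le2$,
$$
\Bigl|\sum_{s\in\mathcal N_t}F_s^R(\hat q_t)-(1-\alpha)k\Bigr|\le\sqrt{k'l/2}+l+6 .
$$
If $l\le k$, the right side is $O(\sqrt{kl})$. If $l>k$, the left side is at most $k\le\sqrt{kl}$. As $M\le2M_t$, this proves (4). ∎

*Proof of Corollary 1.* If $\hat q_t>\max_{s\in\mathcal N_t}q_s^\star+\eta_t/c_q$, then every matched $F_s^R(\hat q_t)$ exceeds $1-\alpha+\eta_t$. This contradicts (4). The lower bound is symmetric. Part (i) follows because $|q_s^\star-q(Z_t)|\le\Delta_s+L_q(r_t^\star)^\gamma$ on $\mathcal N_t$.

In (ii), the left side of (4) equals $|P_t-(1-\alpha)|$. Take $\delta=n^{-2}$, apply the Borel–Cantelli lemma, and use $\limsup_n n^{-1}\log M_{n+1}\le g$. ∎

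## Appendix B: Proofs for Section 4

### B.1 Gaussian limit: proof of Corollary 2

For Gaussian innovations, $H_b(r\mid z)$ is jointly continuous and is strictly increasing in $r\ge0$. The pairs $(b,T_t(b))$ are tight, so Theorem 1(ii) gives
$$
\hat q_t-H_b^{-1}(1-\alpha\mid T_t(b))\to_p0 .
$$
Since $P_t=2\Phi(\hat q_t)-1$, Theorem 1(iii) gives the stated limit.

The interval $J_b(0)$ is symmetric, and $U_0(b)-\varepsilon_0$ is a centered Gaussian variable independent of $\varepsilon_0$. Thus $\Pr\{U_0(b)\in J_b(0)\mid\varepsilon_0=x\}$ is strictly decreasing in $|x|$. It follows that $H_b(r\mid0)>2\Phi(r)-1$ for every $r>0$, and hence $\Psi_b(0)<1-\alpha$. Finally, $\Psi_b$ is continuous, and $U'(b)$ has a positive density given $b$. ∎

### B.2 Worst-case coverage: proof of Theorem 3

*Properties of $\psi$.* Let $G$ be the distribution function of $S_b-V_0$. It is continuous and strictly increasing on its support $[0,1/(b-1)]$. The conditional distribution function of $V_0$ given $S_b\le s_\rho$ is
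$$
H^\star(v)=\frac1\rho\int_0^vG(s_\rho-x)\,dx,\qquad0\le v\le1.\tag{13}
$$
It is concave, and so it increases strictly until it reaches one. Thus $\psi(b)\in(0,1)$ is the unique solution of $H^\star(v)=1-\alpha$.

(a) If the integrand in (13) were constant, it would equal $\rho\in(0,1)$. This contradicts the strict increase of $G$ on its support. Concavity therefore gives $H^\star(v)>v$ on $(0,1)$.

(b) Since $S_b\ge V_0$, we have $s_\rho\ge\rho$. If $1/(b-1)\le\alpha\rho$, then $G(s_\rho-x)=1$ for $x\le\rho(1-\alpha)$. Hence $H^\star(\rho(1-\alpha))=1-\alpha$.

(c) We have $\psi(b)\le s_\rho$. As $\rho\downarrow0$, $s_\rho$ tends to zero, the lower endpoint of the support of $S_b$.

(d) The variable $S_b-V_0$ has variance $\sigma_b^2=1/\{12(b^2-1)\}$. After standardization it is asymptotically normal as $b\downarrow1$, by Lindeberg's theorem. Its density is log-concave, since it is a limit of sums of independent uniform variables.

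We use the following fact. If distributions with log-concave densities converge weakly to a distribution with a continuous density, then the densities converge uniformly (Cule and Samworth, 2010, Proposition 2). It gives, uniformly in $x\in[0,1]$,
$$
\sigma_bG'(s_\rho-x)\to\phi_\rho:=\phi(\Phi^{-1}(\rho)).
$$
Because $\int_0^1G(s_\rho-x)\,dx=\rho$, we obtain
$$
G(s_\rho-x)=\rho+(\tfrac12-x)\frac{\phi_\rho}{\sigma_b}+o(\sigma_b^{-1}),\qquad
H^\star(v)=v+\frac{v(1-v)\phi_\rho}{2\rho\sigma_b}+o(\sigma_b^{-1}),
$$
uniformly on $[0,1]$. Solving $H^\star(v)=1-\alpha$ and using $1/(2\sigma_b)\sim\sqrt{6\log b}$ proves (d).

*Proof of (6).* Fix $b_-\in(1,b_0)$. Under (5),
$$
U_0(b)=\frac b{b-1}+S_b-\frac3{2p}\sum_{j\ge0}b^{-j}\chi_j .
$$
With probability $1-O(\sqrt p)$, there is no crash at an index $0\le j<p^{-1/2}$. On that event, the last term is $O(p^{-1}b_-^{-1/\sqrt p})$, uniformly over $b\ge b_-$. This tends to zero with $p$. Since $b/(b-1)>1$,
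$$
\Pr\Bigl\{\inf_{b\ge b_-}U_0(b)\le0\Bigr\}\to0\qquad\text{as }p\downarrow0 .
$$
The same argument applies to the backward filter. Uniformly in $t$, with probability tending to one, $T_t(b)<0$ for all $b\ge b_-$.

Now let $p\downarrow0$ and let a deterministic $b$ tend to $b_0$. Then $U_0(b)$ converges in probability to $b_0/(b_0-1)+S_{b_0}$, which has a continuous law. For $z<0$, the left endpoint of $J_b(z)$ is negative. Up to an event of vanishing probability, $\{U_0(b)\in J_b(z)\}$ is therefore a lower-tail event for $U_0(b)$ of probability $\rho+o(1)$. Its symmetric difference with $\{S_{b_0}\le s_\rho\}$ has probability $o(1)$, uniformly in $z<0$. Also $|\varepsilon_0|=1+V_0$ with probability at least $1-p$. With $H^\star$ taken at $b_0$, we conclude that
$$
\sup_{z<0}\ \sup_{0\le v\le1}|H_b(1+v\mid z)-H^\star(v)|\to0 .\tag{14}
$$

Decrease $\delta$ if necessary so that $v_\pm=\psi(b_0)\pm\delta/2$ lie in $(0,1)$. Then $H^\star(v_-)<1-\alpha<H^\star(v_+)$. By (14), there are $\eta,\delta'>0$ such that, for all small $p$, all $|b-b_0|\le\delta'$ and all $z<0$,
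$$
H_b(1+v_-\mid z)\le1-\alpha-\eta,\qquad H_b(1+v_+\mid z)\ge1-\alpha+\eta .
$$
We may take $\delta'<\min(1,b_0-b_-)$. Fix such a $p\le\delta/2$, small enough that $T_t(b)<0$ for all $b\ge b_-$ with probability at least $1-\delta$.

Choose $\Lambda$ so that Theorem 1 holds with tolerance $\delta'$. The innovations are bounded, so $\Pr(\mathcal E)=1$. By Theorem 1(ii), $\hat q_t\in[1+v_-,1+v_+]$ with probability at least $1-\delta-o(1)$. Since $P_t=F(\hat q_t)$ and $|F(1+v)-v|\le p$ for $v\in[0,1]$, (6) follows.

Finally, (6) and (b) give a process with independent scores and $\limsup_n\mathbb EP_t\le\rho(1-\alpha)+2\delta$. Together with (1), this identifies the infimum as $\rho(1-\alpha)$. ∎
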